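# Undecidability of Semivectorial Bilevel Linear-Quadratic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bilevel optimal control problems in which two cooperating followers answer a leader with a Pareto optimal control. The dynamics are linear, the costs are convex and quadratic, the coefficients are constant real algebraic numbers, the followers are unconstrained, and the horizon is $[0,\pi]$. We prove that these problems are algorithmically unsolvable in two senses. (i) If only one follower is required to have a positive definite control weight, then no algorithm recognizes the optimal controls of the leader, in the optimistic or in the pessimistic problem. Hence no necessary and sufficient optimality condition can be verified by a finite computation. It is already undecidable whether a given linear functional has a local minimum at an endpoint of the Pareto arc of one fixed regulator. (ii) The optimistic value can be computed to any accuracy when the leader's controls lie in a ball and both followers have positive definite control weights. If either hypothesis is dropped, then for any fixed $\varepsilon\in\,]0,1/2[$ no algorithm distinguishes an optimistic value below $\varepsilon$ from one above $1-\varepsilon$.

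## 1 Introduction

Our purpose is to find out whether the semivectorial bilevel optimal control problems of Bonnel and Morgan [6, 7] admit a complete optimality test, or a general method of solution. In these problems a leader chooses a control, and a coalition of followers replies with an efficient control of a multiobjective problem. An optimistic leader expects the reply that is best for him, and a pessimistic leader expects the worst one.

The linear-quadratic case is the natural place to hope for a positive answer. For each choice of the followers' weights the reply is given by a Riccati equation, and in [6] it is written explicitly in terms of the data. With two followers there is only one scalar weight left to choose. The upper level results of [6] are necessary conditions and an existence theorem for the optimistic problem. They assume that the leader's controls form a ball and that every follower has a positive definite control weight.

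We show that there is an absolute obstacle beyond these two hypotheses. All our results concern two unconstrained followers, constant real algebraic matrices, convex costs and the horizon $[0,\pi]$. The first follower always has a positive definite control weight.

(i) *Optimality cannot be certified* when the second follower does not pay for the control. There is one fixed regulator for which it is undecidable whether a given linear function of the final state has a local minimum, over the efficient set, at the zero control (Theorem 3). Likewise, no algorithm recognizes the optimal controls of an optimistic or a pessimistic leader, even if his reduced objective is strongly convex (Theorem 4).

(ii) *The optimistic value cannot be approximated* if either of the two hypotheses is removed (Theorem 5). When both hold, the optimistic and pessimistic values can be computed to any accuracy (Proposition 2).

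The statements on bilevel problems hold for efficient, weakly efficient and properly efficient replies alike. The closest earlier work is the following.

- Optimization over an efficient set goes back to [18, 1], and static semivectorial bilevel problems to [5]. For control problems, numerical methods are given in [4, 11] and explicit optimality conditions in [8]. In [10] a grid of weights is shown to approximate the Pareto front of a discrete time, infinite horizon regulator with positive definite costs.

- Polynomial bilevel programs are $\Sigma_2^p$-hard, and their value functions can be arbitrary semialgebraic functions [3]. They are nevertheless decidable, by the Tarski–Seidenberg theorem. So is the discrete time, finite horizon version of our problem.

- Undecidability is known in control theory for properties involving unbounded time or unboundedly many switchings. See the survey [2], the result on linear model predictive control in [14], and the reduction of Hilbert's tenth problem to matrix exponential semigroups in [17]. By contrast, on a bounded interval the existence of a zero of a solution of one linear differential equation with constant algebraic coefficients is decidable under Schanuel's conjecture [9].

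- The idea of coding Diophantine equations by sines of one real variable is due to Richardson [19]. Laczkovich [13] obtained undecidability in the ring generated by $x$, $\sin x^n$ and $\sin(x\sin x^n)$. We use a variant of this idea which keeps $\pi$ and avoids nested sines.

- The Butterworth pattern of a regulator with cheap control, and its boundary layers, are classical [12, 16].

To our knowledge, no undecidability result was available for optimization over the efficient set of a linear-quadratic problem, or for its bilevel extensions.

The main work is to make a convex problem, which depends affinely on one weight, evaluate a prescribed expression in powers and sines. Section 2 states the problems and Section 3 provides the expression. In Section 4 we multiply the exponentially small signals which boundary layers carry across the horizon, and so reproduce the expression along an efficient set. This gives (i) in Section 5. Such signals are too small to affect an approximation of the value. In Section 6 we therefore let the leader drive the followers into undamped oscillations, which gives (ii).

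## 2 Preliminaries and problem statement

Unless otherwise indicated, integrals are over $[0,\pi]$ and $\|\cdot\|$ is the norm of $L_2([0,\pi])$. The controls $u_l$ of the leader and $\mathbf{u_f}$ of the followers are square integrable and vector valued, and

$$\dot x=Ax+B_lu_l+\mathbf{B_f}\mathbf{u_f},\qquad x(0)=x_0 .$$

The followers cooperate, so it does not matter how the components of $\mathbf{u_f}$ are shared between them. Their costs are

$$J_i=x(\pi)^TQ_i^fx(\pi)+\int\big(x^TQ_ix+\mathbf{u_f}^TR_i\mathbf{u_f}\big)dt,\qquad i=1,2,$$

where $Q_i^f,Q_i,R_i$ are symmetric positive semidefinite and $R_1>0$. The leader's cost is

$$J_l=\psi_l(x(\pi))+\int f_l(u_l,\mathbf{u_f},x)\,dt,$$

where $\psi_l$ and $f_l$ are convex polynomials of degree at most two. His admissible set $\mathcal U_l$ is either $L_2$ or its closed unit ball $\mathbb B$. This is the model of [6, Subsection 5.2] with constant coefficients, except that we allow the leader a terminal cost.

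An *instance* is a list of such data with real algebraic entries, given exactly. Algebraic operations and comparisons on these entries are effective.

For $\sigma\in\{e,we,pe\}$, let $\mathcal E_\sigma(u_l)$ be the set of efficient, weakly efficient or properly efficient controls $\mathbf{u_f}$ for $(J_1,J_2)$. By the scalarization theorem [6, Theorem 1], a control is weakly (resp. properly) efficient if and only if it minimizes $\theta J_1+(1-\theta)J_2$ for some $\theta\in[0,1]$ (resp. $\theta\in\,]0,1[$). For $\theta>0$ the minimizer exists and is unique, hence efficient. We call it the *reply* and denote it by $\mathbf{u_f}(\theta,u_l)$. Thus

$$\mathcal E_{pe}=\{\mathbf{u_f}(\theta,u_l):0<\theta<1\}\subset\mathcal E_e\subset\mathcal E_{we}=\{\mathbf{u_f}(\theta,u_l):0<\theta\le1\}\cup\operatorname{argmin}J_2. \tag{1}$$

The optimistic and pessimistic problems are

$$(\mathrm O)_\sigma\quad\inf_{u_l\in\mathcal U_l}\ \inf_{\mathbf{u_f}\in\mathcal E_\sigma(u_l)}J_l,\qquad\qquad(\mathrm P)_\sigma\quad\inf_{u_l\in\mathcal U_l}\ \sup_{\mathbf{u_f}\in\mathcal E_\sigma(u_l)}J_l .$$

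The inner infimum or supremum, as a function of $u_l$, is the leader's *reduced objective*.

**Definition 1.** A property of instances, or of integers, is *certifiable* if some algorithm halts exactly on the inputs which have it.

In other words, these inputs form a recursively enumerable set. A decidable property is certifiable. So is any property equivalent to the existence of a finite certificate which an algorithm can check. Our source of undecidability is the Davis–Putnam–Robinson–Matiyasevich theorem, in the following form.

**Theorem 1** (see [15]). *There is a polynomial $U\in\mathbb Z[a,X_1,\dots,X_r]$ such that the property "$U(a,\cdot)$ has no zero in $\mathbb Z^r$" of the natural number $a$ is not certifiable.*

**Remark 1.** For an instance $\mathcal I$ and an integer $N\ge2$, let $\mathcal I[N]$ be obtained by replacing $J_1$ with $\frac1NJ_1+(1-\frac1N)J_2$. In (1) this replaces the upper bound $1$ on $\theta$ by $1/N$. Searching over $N$ will spare us effective constants in asymptotic estimates.

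In our constructions, $x^{(k)}=u$ denotes a chain of $k$ integrators, whose states are $x,\dots,x^{(k-1)}$. All states start at zero, except for one constant state equal to $1$, which serves to write affine expressions as linear ones.

The weight $\theta$ will be expressed through a parameter $y$, with $y\to\infty$ as $\theta\to0$. The letter $\eta$ denotes any quantity that is $O(y^{-n})$ for every $n$. Implied constants may depend on the instance.

## 3 Coding a Diophantine equation by one parameter

For $y>0$ and $j\ge0$ put

$$y_j=y^{2^j},\qquad c_j=\cos\pi y_j,\qquad s_j=\sin\pi y_j .$$

Let $\mathcal R$ be the $\mathbb Q$-algebra generated by $y$, $1/y$ and all $c_j^2$, $c_js_j$. Its elements are given as polynomial expressions in these generators.

Let $P\in\mathbb Z[X_1,\dots,X_r]$ have degree at most $d$, where $d\ge1$, and let $P^h(X_0,X)=X_0^dP(X/X_0)$. With $w_j=2y_jc_js_j$, define

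$$F_P(y)=(w_0-3)^2+P^h(w_0,\dots,w_r)^2+y^{-2}\sum_{j=0}^{r+1}(y_js_j)^{2d+2}\in\mathcal R .$$

**Lemma 1.** *If $P$ has a zero in $\mathbb Z^r$, then $\liminf_{y\to\infty}F_P\le(\pi-3)^2$. Otherwise $\liminf_{y\to\infty}F_P\ge9$.*

*Proof.* Write $y_j=n_j+\delta_j$ with $n_j\in\mathbb Z$ and $|\delta_j|\le1/2$. Since $y_{j+1}=y_j^2$, the integers $m_j=n_{j+1}-n_j^2$ satisfy

$$m_j=2y_j\delta_j-\delta_j^2-\delta_{j+1}.$$

Put $M=1+\max_{j\le r+1}y_j|\delta_j|$. Consider a sequence $y\to\infty$ along which $M^{d+1}=O(y)$. For $j\le r$ we have $m_j=O(M)$ and

$$w_j=y_j\sin2\pi\delta_j=2\pi y_j\delta_j+O(M^3/y^2)=\pi m_j+O(M/y).$$

As $M^d/y\to0$, it follows that

$$w_0=\pi m_0+o(1),\qquad P^h(w_0,\dots,w_r)=\pi^dP^h(m_0,\dots,m_r)+o(1). \tag{2}$$

Suppose that $P$ has no integer zero and that $F_P$ is bounded along a sequence $y\to\infty$. Since $|s_j|\ge2|\delta_j|$, we have $M^{d+1}=O(y)$, so (2) holds. If $m_0\ne1$, then $|\pi m_0-3|\ge3$. If $m_0=1$, then $P^h(m_0,\dots,m_r)$ is a nonzero integer. In both cases $F_P\ge9-o(1)$.

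Conversely, let $(m_1,\dots,m_r)$ be an integer zero and put $m_0=1$. Take a large integer $n_0$, define $n_{j+1}=n_j^2+m_j$ for $j\le r$, and choose $y$ so that $y_{r+1}=n_{r+1}$. The numbers $\delta_j=y_j-n_j$ satisfy

$$\delta_{r+1}=0,\qquad\delta_j=\frac{m_j+\delta_{j+1}}{y_j+n_j}.$$

Hence $M$ stays bounded as $n_0\to\infty$, and (2) gives $F_P\to(\pi-3)^2$. $\square$

## 4 The lower level problem

There is no leader in this section. We show that every element of $\mathcal R$ appears, up to a positive factor and a vanishing error, as a linear functional along an efficient set.

### 4.1 A chain of integrators with cheap control

Fix $k\ge3$. The equation

$$(-1)^kW^{(2k)}+W=0\quad\text{on }[0,L] \tag{3}$$

has the characteristic roots $\lambda^{2k}=(-1)^{k-1}$. Let $\Lambda_-$ and $\Lambda_+$ be the sets of roots with negative and positive real part; each has $k$ elements. The elements of $\Lambda_-$ nearest to the imaginary axis are $\zeta=\mathrm ie^{\mathrm i\pi/2k}$ and $\bar\zeta$. Put

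$$\kappa=-\operatorname{Re}\zeta=\sin\frac{\pi}{2k},\qquad\beta=\sum_{\mu\in\Lambda_+}\mu>0 .$$

**Lemma 2.** *For large $L$, each of the following sets of conditions determines a unique solution of (3).*

*(a) Let $W^{(m)}(0)=0$ for $m<k$, $W^{(m)}(L)=0$ for $k\le m\le2k-2$, and $W^{(2k-1)}(L)=(-1)^{k-1}$. Then, up to errors $O(e^{-\kappa L})$,*

$$W(L)=\beta,\qquad W^{(k-2)}(L)=\beta,\qquad W^{(k-1)}(L)=1 .$$

*(b) Let $W(0)=1$, $W^{(m)}(0)=0$ for $1\le m<k$, and $W^{(m)}(L)=0$ for $k\le m<2k$. Then, for an explicit algebraic number $\gamma\ne0$ and some $\kappa'>\kappa$, up to errors $O(e^{-\kappa'L})$,*

$$W(L)=\operatorname{Re}\big(\gamma e^{\zeta L}\big),\qquad W'(L)=\operatorname{Re}\big(\gamma(\zeta+\beta)e^{\zeta L}\big).$$

*Proof.* Write

$$W(\tau)=\sum_{\lambda\in\Lambda_-}\alpha_\lambda e^{\lambda\tau}+\sum_{\lambda\in\Lambda_+}\alpha_\lambda e^{\lambda(\tau-L)}.$$

Up to $O(e^{-\kappa L})$, the matrix of the boundary conditions is block diagonal with two invertible blocks of Vandermonde type. So the $\alpha_\lambda$ are uniquely determined and bounded. In case (b), Lagrange interpolation gives, for $\lambda\in\Lambda_-$,

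$$\alpha_\lambda=\alpha^0_\lambda+O(e^{-\kappa L}),\qquad\alpha_\lambda^0=\prod_{\mu\in\Lambda_-\setminus\{\lambda\}}\frac{\mu}{\mu-\lambda}\ne0 .$$

For $m\in\mathbb Z$ put $z_m=\sum_{\Lambda_-}\alpha_\lambda e^{\lambda L}\lambda^m+\sum_{\Lambda_+}\alpha_\lambda\lambda^m$. Then $z_m=W^{(m)}(L)$ for $m\ge0$, and $z_{m+2k}=(-1)^{k-1}z_m$. The set $\Lambda_+$ lies on the unit circle and is invariant under conjugation, so

$$B(\lambda):=\prod_{\mu\in\Lambda_+}(\lambda-\mu)=\lambda^k-\beta\lambda^{k-1}+\dots+(-1)^{k-1}\beta\lambda+(-1)^k .$$

Consequently

$$z_{m+k}-\beta z_{m+k-1}+\dots+(-1)^{k-1}\beta z_{m+1}+(-1)^kz_m=\sum_{\lambda\in\Lambda_-}\alpha_\lambda e^{\lambda L}\lambda^mB(\lambda). \tag{4}$$

In case (a) the right side is $O(e^{-\kappa L})$, while $z_{-k}=\dots=z_{-2}=0$ and $z_{-1}=1$. The claims are (4) for $m=-k$, $k-1$ and $k-2$.

In case (b) we have $z_{-k}=\dots=z_{-1}=0$. For $m=-k$ and $m=1-k$, the left side of (4) is $z_0$ and $z_1-\beta z_0$ respectively. Keeping the terms $\lambda=\zeta,\bar\zeta$ on the right proves the claim, with $\gamma=2\alpha^0_\zeta\zeta^{-k}B(\zeta)$. $\square$

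Let $\mathcal H_k$ be the space of functions with $k$ derivatives in $L_2([0,\pi])$ whose derivatives of order less than $k$ vanish at $0$. For $Y\ge1$ we give it the Hilbert norm

$$\|x\|_Y^2=Y^{-2k}\|x^{(k)}\|^2+\|x\|^2 .$$

Take $L=\pi Y$. Integration by parts gives the following Riesz representatives:

$$\begin{aligned}x\mapsto x(\pi)\quad&\text{is represented by }YW(Yt),&&W\text{ as in Lemma 2(a)},\\ x\mapsto\textstyle\int x\quad&\text{is represented by }1-W(Yt),&&W\text{ as in Lemma 2(b)}.\end{aligned} \tag{5}$$

The Sobolev inequality on $[L-1,L]$, in the variable $\tau=Yt$, gives

$$|x^{(m)}(\pi)|^2\le CY^{2m+1}\|x\|_Y^2,\qquad m=0,1. \tag{6}$$

### 4.2 Linear functionals along the efficient set

Fix an integer $\nu\ge0$ and a positive multiple $K$ of $2^{\nu+2}$. Put $k_j=K/2^j$ for $0\le j\le\nu$. We relate $\theta$ and $y$ by

$$\rho:=\frac{\theta}{1-\theta}=y^{-2K}=y_j^{-2k_j}. \tag{7}$$

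The reply then minimizes $J_1+\rho^{-1}J_2$.

Consider a time invariant linear system with zero initial state and control $u$. Equip it with a cost $\Gamma(u)=\int x^TQx$, where $Q\ge0$, and with two linear forms $a(u)$, $b(u)$ of the final state. Let $\langle\cdot,\cdot\rangle_\rho$ be the inner product associated with $\|u\|^2+\rho^{-1}\Gamma(u)$. Let $\hat a,\hat b$ represent $a,b$ for this inner product.

**Definition 2.** These data form a *cell* if $\Gamma(u)>0$ for $u\ne0$, the form $u\mapsto a(u)$ is not zero, and $\langle\hat a,\hat a\rangle_\rho$ and $\langle\hat b,\hat b\rangle_\rho$ are $O(\rho y_\nu^3)$. The *transmission* of the cell is $T(y)=\rho^{-1}\langle\hat a,\hat b\rangle_\rho$.

Multiplying $b$ by a constant multiplies $T$ by that constant. Placing two cells side by side, and adding their $\Gamma$, $a$ and $b$, adds their transmissions.

**Lemma 3.** *Let $D_j=\exp\big(-\pi y_j\tan\frac{\pi}{2k_j}\big)$. One can construct cells with real algebraic data and with transmissions*

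$$1+\eta,\qquad y+\eta,\qquad D_j\big(\ell_j(c_j,s_j)+\eta\big),\qquad D_j\big(y_j\ell_j'(c_j,s_j)+\eta\big)\qquad(0\le j\le\nu),$$

*where $\ell_j,\ell'_j$ are two independent linear forms with real algebraic coefficients.*

*Proof.* Take $k=k_j$, an algebraic number $\alpha>0$, the chain $x^{(k)}=\alpha^ku$, and $\Gamma=\|x\|^2$. With $Y=\alpha y_j$ we have $\rho\langle u,u\rangle_\rho=\|x\|_Y^2$. We use the forms $x(\pi)$, $x'(\pi)$ and $\int x$; the last one is the final value of an additional integrator. They satisfy the bounds of Definition 2, by (6) and the Cauchy–Schwarz inequality. The transmissions are read from (5) and Lemma 2.

First let $j=0$ and $\alpha=1$. The choice $a=\int x$, $b=x(\pi)$ gives $1+\eta$. The choice $a=x(\pi)$, $b=x(\pi)/\beta$ gives $y+\eta$.

Now let $j$ be arbitrary, $a=\int x$, and $\alpha=1/\cos\frac\pi{2k}$. Then $e^{\zeta L}=D_j(c_j+\mathrm is_j)$. Put

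$$\ell_j(c,s)=\operatorname{Re}\big(\gamma(c+\mathrm is)\big),\qquad\ell'_j(c,s)=\operatorname{Re}\big(\gamma(\zeta+\beta)(c+\mathrm is)\big).$$

These forms are independent because $\zeta+\beta$ is not real. The choice $b=-x'(\pi)/\alpha$ gives the fourth transmission. The choice $b=-x(\pi)$ gives $-1+D_j(\ell_j(c_j,s_j)+\eta)$. To remove the term $-1$, add the cell with $2\alpha$ in place of $\alpha$ and with $b=x(\pi)$, whose transmission is $1+O(D_j^2)$. $\square$

From now on we assume $2K>3\cdot2^\nu$, so that $\rho y_\nu^3\to0$. The next lemma multiplies transmissions. It is essential that its error is relative, since the factors $D_j$ are exponentially small.

**Lemma 4.** *Given $n\ge1$ cells with independent controls $u_1,\dots,u_n$, put*

$$J_1=\sum_{i=1}^n\|u_i\|^2+(1-a_1)^2+\sum_{i=1}^{n-1}(b_i-a_{i+1})^2,\qquad J_2=\sum_{i=1}^n\Gamma_i .$$

*As $y\to\infty$, the reply tends to $0$ in $L_2$ and satisfies*

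$$b_n=\rho^nT_1\cdots T_n\big(1+O(\rho y_\nu^3)\big).$$

*Proof.* At the reply put $f_0=1-a_1$, $f_i=b_i-a_{i+1}$ for $0<i<n$, and $f_n=0$. Stationarity of $J_1+\rho^{-1}J_2$ means that

$$u_i=f_{i-1}\hat a_i-f_i\hat b_i. \tag{8}$$

Substitute (8) in the definitions of $f_0,\dots,f_{n-1}$. This gives a symmetric tridiagonal system with right side $(1,0,\dots,0)^T$. Its diagonal entries are $1+O(\rho y_\nu^3)$, and its off-diagonal entries are $-\rho T_1,\dots,-\rho T_{n-1}$. The latter are $O(\rho y_\nu^3)$ by the Cauchy–Schwarz inequality, so the determinant is $\Delta=1+O(\rho y_\nu^3)$.

By Cramer's rule, $f_{n-1}=\rho^{n-1}T_1\cdots T_{n-1}/\Delta$. By (8), $b_n=\rho T_nf_{n-1}$. Finally, the $f_i$ are bounded, so $\|u_i\|^2\le\langle u_i,u_i\rangle_\rho=O(\rho y_\nu^3)$. $\square$

**Theorem 2.** *From $F\in\mathcal R$ one can construct an integer $K$, a lower level problem of the form*

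$$J_1=\|\mathbf{u_f}\|^2+x(\pi)^TQ_1^fx(\pi),\qquad J_2=\int x^TQ_2x\,dt, \tag{9}$$

*and a linear form $\psi$, with real algebraic data, such that the following hold.*

1. *With $\mathbf{u_f}(0):=0$, the map $\theta\mapsto\mathbf{u_f}(\theta)$ is a homeomorphism from $[0,1]$ onto $\mathcal E_e=\mathcal E_{we}\subset L_2$.*
2. *The function $\psi(x(\pi))$ is linear in $\mathbf{u_f}$. At the reply with weight (7), it equals $\omega(y)\big(F(y)+o(1)\big)$ as $y\to\infty$, where $\omega(y)>0$.*

*Proof.* Using $c_j^2+s_j^2=1$, find integers $\nu,h_0\ge0$ and $e\ge1$ such that $F$ is a linear combination of terms

$$y^m\prod_{j=0}^\nu c_j^{i_j}s_j^{2e-i_j},\qquad|m|\le h_0,\quad0\le i_j\le2e .$$

Put $h=h_0+2e\sum_{j\le\nu}2^j$. Choose a multiple $K$ of $2^{\nu+2}$ with $2K>3h+3\cdot2^\nu$, and apply Lemma 3.

Write $\tau_j=\ell_j(c_j,s_j)$ and $\tau'_j=y_j\ell'_j(c_j,s_j)$. Then $c_j$ and $s_j$ are linear combinations of $\tau_j$ and $\tau_j'/y_j$. Hence $y^hF$ is a linear combination, with computable algebraic coefficients, of the monomials

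$$y^m\prod_{j=0}^\nu\tau_j^{i_j}(\tau'_j)^{2e-i_j},\qquad0\le m\le2h,\quad0\le i_j\le2e. \tag{10}$$

Each of them is $O(y^{3h})$.

For every monomial (10), apply Lemma 4 to one cell for each factor, together with $2h-m$ cells of transmission $1+\eta$. The number of cells is always $n=2h+2e(\nu+1)$. By the choice of $K$,

$$b_n=\rho^n\prod_jD_j^{2e}\cdot\big(\text{the monomial}+o(1)\big).$$

Place all these problems side by side and add their costs. Let $\psi$ be the combination of their outputs $b_n$ with the coefficients of $y^hF$. This proves 2, with $\omega=\rho^ny^h\prod_jD_j^{2e}$.

The unique minimizer of $J_2$ is $0$, so by (1) the set $\mathcal E_e=\mathcal E_{we}$ is the image of $[0,1]$. The reply is continuous on $]0,1]$ because the Hessian of the scalarized cost is invertible there. It is continuous at $0$ by Lemma 4. If two different weights gave the same control, then $\nabla J_1$ and $\nabla J_2$ would both vanish at this control, which would therefore be $0$. But $\nabla J_1(0)\ne0$, because the forms $a_1$ are not zero. So the map is injective, and 1 follows. $\square$

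**Remark 2.** The lower level problem just constructed depends only on $(\nu,h_0,e)$. The coefficients of $F$ enter only through $\psi$.

## 5 Optimality at the upper level cannot be certified

### 5.1 Optimization over the efficient set

**Theorem 3.** *There is a fixed lower level problem of the form (9), whose efficient set is a compact arc with endpoint $0$, for which the property*

$$\text{“}\,0\text{ is a local minimizer of }\psi(x(\pi))\text{ over }\mathcal E_e\,\text{”}$$

*of the real algebraic linear form $\psi$ is not certifiable. If the lower level problem, with $R_2=0$, is part of the input, then the same holds with "global" in place of "local".*

*Proof.* For $a\in\mathbb N$ let $P=U(a,\cdot)$, with $U$ from Theorem 1 and $d=\deg U$. Apply Theorem 2 to $F_P-1$, and call the result $\mathcal I_a$. The integers $(\nu,h_0,e)$ can be chosen independently of $a$. By Remark 2, only $\psi$ depends on $a$.

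Let $g(\theta)$ be the value of $\psi(x(\pi))$ at $\mathbf{u_f}(\theta)$, so that $g(0)=0$. By Lemma 1 and Theorem 2:

- if $P$ has no integer zero, then $g(\theta)>0$ for all small $\theta>0$;
- if $P$ has an integer zero, then $g(\theta)<0$ for some arbitrarily small $\theta>0$.

So $0$ is a local minimizer if and only if $P$ has no integer zero, and Theorem 1 gives the first claim.

We also obtain

$$P\text{ has no integer zero}\iff\text{for some }N\ge2,\quad g_N:=\min_{[0,1/N]}g=0. \tag{11}$$

The equality $g_N=0$ says that $0$ is a global minimizer in $\mathcal I_a[N]$. Suppose that an algorithm certified global optimality. Run it in parallel on all $\mathcal I_a[N]$, and stop when one run stops. By (11), this certifies that $P$ has no integer zero, contrary to Theorem 1. $\square$

### 5.2 The optimistic and pessimistic bilevel problems

**Theorem 4.** *Fix $\sigma\in\{e,we,pe\}$. For instances with $R_2=0$ and $\mathcal U_l=\mathbb B$, neither "$u_l=0$ solves $(\mathrm O)_\sigma$" nor "$u_l=0$ solves $(\mathrm P)_\sigma$" is certifiable. This remains true if the reduced objective is known to be strongly convex, so that local and global solutions coincide.*

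*Proof.* Start from $\mathcal I_a$. Comparing the reply with the control $0$ gives $\|\mathbf{u_f}(\theta)\|^2\le J_1(0)$. We can therefore compute a positive rational factor by which to multiply $\psi$ so that $|g|\le1/2$ on $[0,1]$.

Add to $\mathcal I_a[N]$ a scalar state $z$ with $\dot z=u_l$, which does not appear in $J_1$ or $J_2$. Give the optimistic and the pessimistic leader, respectively, the costs

$$\|u_l-1\|^2+\big(z(\pi)+1+\psi(x(\pi))\big)^2,\qquad\|u_l+1\|^2+\big(z(\pi)-1+\psi(x(\pi))\big)^2 .$$

For every $\sigma$, the closure of the set of values of $\psi(x(\pi))$ on $\mathcal E_\sigma$ is the interval $g([0,1/N])$. Both the infimum and the supremum over an interval of a jointly convex function are convex in the remaining variable. Hence both reduced objectives are strongly convex.

When $|z(\pi)|<1/2$, the optimistic infimum and the pessimistic supremum correspond to the left endpoint $g_N$ of the interval. In both cases the gradient of the reduced objective at $u_l=0$ is then the constant function $2g_N$. Thus $u_l=0$ is optimal if and only if $g_N=0$. We conclude from (11) as before. $\square$

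**Remark 3.** Any sufficient optimality condition that can be verified by a finite computation must therefore miss some optimal controls in this class. This applies in particular to provability in any sound, recursively axiomatized theory.

## 6 The optimal value of the upper level

The functional $g$ of Section 5 is exponentially small, so those results say nothing about approximate solutions. We now prove the following.

**Theorem 5.** *Fix $\sigma\in\{e,we,pe\}$ and $\varepsilon\in\,]0,1/2[$. Consider either of these classes of instances:*

*(A) $R_1=R_2=I$, $\mathcal U_l=L_2$, $J_l\ge0$, and all entries are rational;*

*(B) $R_2=0$, $\mathcal U_l=\mathbb B$, and $J_l-\|u_l\|^2$ is convex and nonnegative.*

*No algorithm, given an instance of the class for which the value of $(\mathrm O)_\sigma$ is either less than $\varepsilon$ or greater than $1-\varepsilon$, always determines which is the case.*

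The proof occupies Subsections 6.1–6.3.

### 6.1 Reduction to two kinds of blocks

A *block* is an instance with zero initial state and $J_l\ge0$, together with two linear forms $p,q$ of the final state, called its *ports*. For a given $y$, each $u_l\in L_2$ determines a reply, and hence a leader's cost and a point $(p,q)$.

**Definition 3.** Let $\Delta(y)\subset\mathbb R^2$ be a line through the origin. A block *realizes $\Delta$ with defect $d$ and range $H$* if, as $y\to\infty$:

(R1) $\operatorname{dist}((p,q),\Delta(y))=O(y^d)$, uniformly over all $u_l$ of cost at most $1$;

(R2) for any points $\xi(y)\in\Delta(y)$ of size $O(y^H)$, there are controls $u_l$ with cost $o(1)$ and ports $\xi(y)+o(1)$.

A *divider* realizes $\mathbb R(1,y)$ with defect $-1$, and has $p=0$ whenever $\mathbf{u_f}$ minimizes $J_2$. A *$j$-oscillator* realizes $\mathbb R\big(\ell(c_j,s_j),\,y_j\ell'(c_j,s_j)\big)$ for two given independent linear forms $\ell,\ell'$.

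A *network* consists of finitely many blocks placed side by side, with their costs added. In addition, the leader pays the squares of finitely many affine functions of the ports, called *residuals*. The residuals do not enter $J_1$ or $J_2$, so the followers reply separately in each block.

**Proposition 1.** *Let $F\in\mathcal R$ involve only indices $j\le\nu$, and let $d\in\mathbb N$. From $F$ and $d$ one can compute $H$ with the following property. Given a divider of range $H$, and $j$-oscillators of defect $d$ and range $H$ for $j\le\nu$, one can construct a network of copies of them such that*

$$V(y):=\inf_{u_l\in L_2}J_l=\frac{F(y)^2}{1+F(y)^2}+o(1),$$

*where $J_l$ is evaluated at the reply. This value is attained up to $o(1)$ by controls whose block costs tend to $0$. Moreover, $J_l\ge1$ whenever $\mathbf{u_f}$ minimizes $J_2$. The coefficients of the residuals lie in the field generated by those of the forms $\ell,\ell'$.*

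*Proof.* Let $\xi$ be a linear form in the ports already present. We describe operations which produce from $\xi$ its product with a generator of $\mathcal R$.

- *Division by $y$.* Add a divider and the residual $q-\xi$. The output is $p$.
- *Multiplication by $y$.* Add a divider and the residual $p-\xi$. The output is $q$.
- *Multiplication by $c_j^2$ or $c_js_j$.* Add two $j$-oscillators. In each, apply $2^j$ divisions to $q$, and then apply the inverse of the map $(\ell,\ell')$ to the pair formed by $p$ and the result. Call the two new pairs $(p_1,q_1)$ and $(p_2,q_2)$. Add the residuals $p_1+q_2-\xi$ and $q_1-p_2$. The outputs are $p_1$ and $q_1$.

To check the last operation, suppose that all ports lie on their lines and all residuals vanish. Then $(p_i,q_i)=\omega_i(c_j,s_j)$ for some real $\omega_i$, and

$$c_j\omega_1+s_j\omega_2=\xi,\qquad s_j\omega_1-c_j\omega_2=0 .$$

The matrix of this system is orthogonal, and its solution is $\omega_1=c_j\xi$, $\omega_2=s_j\xi$. So the outputs are $c_j^2\xi$ and $c_js_j\xi$.

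Each operation therefore has two properties.

(α) For every value of $\xi$ there are points on the new lines, of size $O(y_\nu|\xi|)$, at which the new residuals vanish and the output is the exact product.

(β) If the total cost of the leader is at most $1$, then the output differs from the exact product by $O(y^{d+1})$. For a division the error is $O(1/y)$.

Property (β) holds because all residuals and all block costs are then at most $1$ in absolute value, so that (R1) applies.

Write $F$ as a rational linear combination of products of at most $n\ge1$ generators. Put

$$D=d+n,\qquad H=D+1+n+2^\nu .$$

Start with one divider, and let $X$ be its port $q$. By composing operations and taking a linear combination, construct a form $Z$ whose exact value is $FX$. Apply $D+1$ divisions to each of $X$ and $Z$, obtaining $X'$ and $Z'$. Add the two final residuals $X'-1$ and $Z'$.

Suppose that $J_l\le1$. By (β), $Z=FX+O(y^D)$. With $\omega=y^{-D-1}X$, we get

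$$X'=\omega+O(1/y),\qquad Z'=F\omega+O(1/y).$$

Since $(\omega-1)^2+F^2\omega^2\ge F^2/(1+F^2)$, the triangle inequality in $\mathbb R^2$ gives $J_l\ge F^2/(1+F^2)-O(1/y)$. This bound is trivial when $J_l>1$.

For the upper bound take $X=y^{D+1}/(1+F^2)$. By (α), there are points of size $O(y^H)$ on all the lines at which only the two final residuals are nonzero. Their squares add up to $F^2/(1+F^2)$. By (R2), the leader reaches these points up to $o(1)$, with block costs $o(1)$. The residuals are fixed affine functions, so they change by $o(1)$.

Finally, $X'$ is the port $p$ of a divider. A minimizer of $J_2$ minimizes $J_2$ in every block, so it has $X'=0$ and $J_l\ge1$. $\square$

### 6.2 The case $R_1=R_2=I$ and $\mathcal U_l=L_2$

In this subsection $y=1/\theta$.

**Lemma 5.** *There are a divider and, for each $j$, a $j$-oscillator of defect $2^{j+1}$, which have every range. They have integer data, $R_1=R_2=I$, and $(\ell,\ell')=(s,c)$.*

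*Proof.* Call a *unit* the system $\dot v=u_l$, $\dot x=u$, $\dot{\tilde x}=\tilde u$, where $u,\tilde u$ belong to the followers and

$$J_1=\|u\|^2+\|\tilde u\|^2+\|x-v\|^2+\|\tilde x-v\|^2,\qquad J_2=\|u\|^2+\|\tilde u\|^2+\|x\|^2+\|\tilde x-v\|^2 .$$

Let $S$ be the operator of integration from $0$. For $\theta\in[0,1]$, the unique minimizer of the scalarized cost is

$$\tilde u=(I+S^*S)^{-1}S^*Su_l,\qquad u=\theta\tilde u .$$

The operator in the first formula is self-adjoint and injective. So $\tilde u$ ranges over a dense subspace of $L_2$. A unit with zero leader's cost and with ports $p=x(\pi)$, $q=\tilde x(\pi)$ is therefore a divider of every range.

For the oscillator take $n=2^{j+1}$ independent units, with follower controls $(u_i,\tilde u_i)$. Add a state $z$ which is the integral of a new control of the leader. Add a state $\chi$ with $\dot\chi=u_0$, where $u_0$ belongs to the followers, and add $\|u_0\|^2+(\chi(\pi)-z(\pi))^2$ to both $J_1$ and $J_2$. In the reply, $u_0$ is the constant

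$$u_0=z(\pi)-\chi(\pi)=\frac{z(\pi)}{1+\pi},$$

which the leader can prescribe freely. Finally add two states, absent from $J_1$ and $J_2$, with $\dot\xi_1=u_0+\xi_2$ and $\dot\xi_2=\tilde u_1$. Put

$$J_l=\sum_{i=1}^{n-1}\|u_i-\tilde u_{i+1}\|^2+\|u_n+\xi_1\|^2,\qquad p=\xi_1(\pi),\qquad q=z(\pi)-\chi(\pi)+\xi_2(\pi).$$

At the reply, $q=\dot\xi_1(\pi)$.

Suppose that $J_l\le1$. Since $\tilde u_i=yu_i$ and $y^n=y_j^2$, we have $\|\ddot\xi_1+y_j^2\xi_1\|=O(y^n)$. Also $\xi_1(0)=0$ and $\dot\xi_1(0)=u_0$. Variation of constants gives

$$(p,q)=\frac{u_0}{y_j}(s_j,y_jc_j)+O(y^n),$$

which is (R1).

For fixed $y$ and any constant $u_0$, the functions $\xi_1=u_0y_j^{-1}\sin y_jt$ and $\tilde u_i=-y^{n+1-i}\xi_1$ give zero cost and the ports $u_0y_j^{-1}(s_j,y_jc_j)$. The leader can approximate all the $\tilde u_i$ in $L_2$ as closely as he wishes. The cost and the ports depend continuously on them, which proves (R2). $\square$

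### 6.3 The case $R_2=0$ and $\mathcal U_l=\mathbb B$

Given $H$ and $\nu$, choose a multiple $K$ of $2^{\nu+2}$ with $k_\nu=K/2^\nu\ge H+4$. Define $y$ by (7), so that the reply minimizes $\rho J_1+J_2$. The leader must now produce large ports with small controls. He will do so through high derivatives of rapidly varying states.

**Lemma 6.** *One can construct a divider of range $H$ with real algebraic data, $R_2=0$ and $J_l=\|u_l\|^2$.*

*Proof.* Take $\dot z=u_l$, $x^{(K)}=u$, and

$$J_1=\|u\|^2,\qquad J_2=\|x\|^2+(x(\pi)-z(\pi))^2 .$$

The reply minimizes $\|x\|_y^2+(x(\pi)-z(\pi))^2$ over $\mathcal H_K$. Put $f=z(\pi)-x(\pi)$. By (5), $x(t)=fyW(yt)$ with $W$ as in Lemma 2(a). Hence $z(\pi)=f(1+\beta y+\eta)$, and the ports

$$p:=x^{(K-2)}(\pi)/\beta,\qquad q:=x^{(K-1)}(\pi)$$

satisfy $p=fy^{K-1}(1+\eta)$ and $q=fy^K(1+\eta)$.

If $\|u_l\|\le1$, then $f$ is bounded, so $p-q/y=\eta$. This gives (R1). To reach a point $(q_*/y,q_*)$ with $q_*=O(y^H)$, take $f=q_*y^{-K}$. Then $z(\pi)\to0$, and a constant $u_l$ gives (R2).

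Finally, $\inf J_2=0$ for every $u_l$, as one sees by concentrating $x$ near $\pi$. So a minimizer of $J_2$, if there is one, has $x=0$ and $p=0$. $\square$

For a positive weight, a chain has only growing and decaying modes. In the next block the leader compares two chains with different control weights. When their controls are in the ratio $2:1$, the difference of the chains obeys the Euler equation for the weight $-\rho$, and that equation has undamped solutions.

**Lemma 7.** *For each $j\le\nu$ one can construct a $j$-oscillator of defect $0$ and range $H$, with real algebraic data and forms $\ell,\ell'$, such that $R_2=0$ and $J_l-\|u_l\|^2$ is convex and nonnegative.*

*Proof.* Put $k=k_j$, $Y=y_j$ and $L=\pi Y$, so that $\rho=Y^{-2k}$. Let $v,z_1,z_2$ be the integrals of the three components of $u_l$. Let $x_i^{(k)}=u_i$ for $i=1,2$, and put

$$J_1=\|u_1\|^2+3\|u_2\|^2,\qquad J_2=\sum_{i=1}^2\Big(\|x_i-v\|^2+(x_i(\pi)-z_i(\pi))^2\Big),$$

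$$J_l=\|u_l\|^2+\|u_1-2u_2\|^2 .$$

With $w=x_1-x_2$, the ports are $p=w^{(k-2)}(\pi)$ and $q=w^{(k-1)}(\pi)$.

*Step 1: the equation for $w$.* The reply is characterized by the following identities, for all $\varphi\in\mathcal H_k$:

$$\begin{aligned}\rho\int u_1\varphi^{(k)}+\int(x_1-v)\varphi&=(z_1(\pi)-x_1(\pi))\varphi(\pi),\\3\rho\int u_2\varphi^{(k)}+\int(x_2-v)\varphi&=(z_2(\pi)-x_2(\pi))\varphi(\pi).\end{aligned} \tag{12}$$

Put $g=3u_2-u_1$. Subtracting, we see that $\rho\int g\varphi^{(k)}-\int w\varphi$ is a constant multiple of $\varphi(\pi)$. Hence $g$ has $k$ derivatives in $L_2$, and

$$(-1)^k\rho g^{(k)}=w,\qquad g^{(m)}(\pi)=0\quad(0\le m\le k-2).$$

Moreover $w^{(k)}=g+2(u_1-2u_2)$.

For $\tau=Yt\in[0,L]$ and $0\le m<k$, define

$$Z_m(\tau)=Y^{k-m}w^{(m)}(t),\qquad Z_{k+m}(\tau)=Y^{-m}g^{(m)}(t),\qquad f(\tau)=2(u_1-2u_2)(t).$$

Then

$$\begin{gathered}Z_{k-1}'=Z_k+f,\qquad Z_{2k-1}'=(-1)^kZ_0,\qquad Z_m'=Z_{m+1}\ \text{ for the other }m,\\Z_m(0)=0\quad(0\le m<k),\qquad Z_m(L)=0\quad(k\le m\le2k-2).\end{gathered} \tag{13}$$

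*Step 2: the real solutions of (13).* Write $Z_m=\sum_\lambda a_\lambda\lambda^m$, where $\lambda$ runs over the roots of $\lambda^{2k}=(-1)^k$. These are $\pm\mathrm i$ and $k-1$ roots in each open half-plane. We have $a_{\bar\lambda}=\overline{a_\lambda}$ and

$$a_\lambda'=\lambda a_\lambda+\frac{\lambda^{1-k}}{2k}f .$$

Put $M=|Z(0)|+|Z(L)|$ and $\delta=\int_0^L|f|\,d\tau+Me^{-L\sin(\pi/k)}$. Integrating these scalar equations gives

$$a_\lambda(0)=O(\delta)\ \ (\operatorname{Re}\lambda>0),\qquad a_\lambda(L)=O(\delta)\ \ (\operatorname{Re}\lambda<0),\qquad a_{\mathrm i}(L)=e^{\mathrm iL}a_{\mathrm i}(0)+O(\delta). \tag{14}$$

Let $G_\pm(\lambda)=\prod(1-\lambda/\mu)$, the product being over the roots $\mu$ with $\pm\operatorname{Re}\mu>0$. These are real polynomials of degree $k-1$. Write $G_+(\lambda)=1-\beta'\lambda+\cdots$.

The conditions at $0$ give $\sum a_\lambda(0)G_-(\lambda)=0$. By (14), $\operatorname{Re}\big(a_{\mathrm i}(0)G_-(\mathrm i)\big)=O(\delta)$. So, for some real $\omega$,

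$$a_{\mathrm i}(0)=\frac{\mathrm i\omega}{G_-(\mathrm i)}+O(\delta). \tag{15}$$

The conditions at $L$ give

$$\sum a_\lambda(L)\lambda^{k-1}G_+(\lambda)=Z_{k-1}(L),\qquad\sum a_\lambda(L)\lambda^{k-2}G_+(\lambda)=Z_{k-2}(L)-\beta'Z_{k-1}(L).$$

Up to $O(\delta)$, only $\lambda=\pm\mathrm i$ contribute to these sums. Put $\gamma'=2\mathrm i^kG_+(\mathrm i)/G_-(\mathrm i)\ne0$, and define the independent forms

$$\ell'(c,s)=\operatorname{Re}\big(\gamma'(c+\mathrm is)\big),\qquad\ell(c,s)=\operatorname{Im}\big(\gamma'(c+\mathrm is)\big)+\beta'\ell'(c,s).$$

Since $e^{\mathrm iL}=c_j+\mathrm is_j$, relations (14) and (15) give $(Z_{k-2},Z_{k-1})(L)=\omega\,(\ell,\ell')(c_j,s_j)+O(\delta)$. Therefore

$$(p,q)=\big(Y^{-2}Z_{k-2}(L),Y^{-1}Z_{k-1}(L)\big)=\omega Y^{-2}\big(\ell(c_j,s_j),Y\ell'(c_j,s_j)\big)+O(\delta/Y). \tag{16}$$

*Step 3: (R1).* Let $J_l\le1$. Then $\int_0^L|f|\,d\tau=O(Y)$. Comparing the reply with the zero control gives $\rho J_1=O(1)$. So the $L_2$ norms of $w$, $w^{(k)}$, $g$ and $g^{(k)}=\pm w/\rho$ grow at most polynomially in $y$. By the Sobolev inequality, so does $M$. Hence $\delta=O(Y)$, and (16) is (R1) with defect $0$.

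*Step 4: (R2).* With $f=0$, problem (13) has $2k$ unknown functions and $2k-1$ boundary conditions. So it has a real solution with $M=1$, and for this solution $\delta=\eta$. Each $|a_\lambda|$ is monotone, so $Z$ is bounded on $[0,L]$, uniformly in $y$.

We claim that $|\omega|$ is bounded away from zero for large $y$. Otherwise $a_{\pm\mathrm i}\to0$ along a sequence. By (14) and the invertibility of Vandermonde matrices, the conditions at $0$ then force $a_\lambda(0)\to0$ for the $k-1$ roots with $\operatorname{Re}\lambda<0$. In the same way, the conditions at $L$ force $a_\lambda(L)\to0$ for the $k-1$ roots with $\operatorname{Re}\lambda>0$. Thus $M\to0$, a contradiction.

A point of size $O(y^H)$ on the line has the form $\omega_*Y^{-2}(\ell,Y\ell')$ with $\omega_*=O(y^HY^2)$. Multiply $Z$ by $\omega_*/\omega$ and put $w(t)=Y^{-k}Z_0(Yt)$. By (16), the ports of $w$ differ from this point by $\eta$. Integration by parts gives, for $\varphi\in\mathcal H_k$,

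$$\rho\int w^{(k)}\varphi^{(k)}=\int w\varphi+b\,\varphi(\pi),\qquad b=(-1)^{k-1}\rho\,w^{(2k-1)}(\pi).$$

Consequently (12) holds for

$$x_1=2w,\quad x_2=w,\quad v=4w,\quad z_1(\pi)=2w(\pi)+2b,\quad z_2(\pi)=w(\pi)+3b .$$

Since $w(0)=0$, this is the reply to $u_l=\big(4w',\,z_1(\pi)/\pi,\,z_2(\pi)/\pi\big)$. It has $u_1=2u_2$. Also $\|u_l\|=O(y^HY^{3-k})$, which tends to $0$ because $k\ge H+4$ and $Y\ge y$. This proves (R2). $\square$

*Proof of Theorem 5.* Fix $n\ge1$ with $(\pi-3)^{2n}<\varepsilon$ and $9^{-2n}<\varepsilon/2$. For $P=U(a,\cdot)$, apply Proposition 1 to $F=F_P^{\,n}$.

- For class (A), take $d=2^{\nu+1}$ and the blocks of Lemma 5.
- For class (B), take $d=0$, compute $H$, and then take the blocks of Lemmas 6 and 7. Here the block costs dominate $\|u_l\|^2$, so the asymptotic formula for $V$ remains valid when $u_l$ is restricted to $\mathbb B$.

Call the network $\mathcal N_a$. All the instances $\mathcal N_a[N]$ belong to the class considered.

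If $P$ has an integer zero, then $\liminf_{y\to\infty}V(y)<\varepsilon$ by Lemma 1. So the value of $\mathcal N_a[N]$ is less than $\varepsilon$ for every $N$.

If $P$ has none, then $V(y)\ge1-\varepsilon/2$ for all large $y$, and $J_l\ge1$ on $\operatorname{argmin}J_2$. By (1), the value of $\mathcal N_a[N]$ exceeds $1-\varepsilon$ for all large $N$.

Suppose that an algorithm as in the theorem existed. Run it in parallel on all $\mathcal N_a[N]$, and stop when one run answers "greater than $1-\varepsilon$". This procedure stops exactly when $P$ has no integer zero, contrary to Theorem 1. $\square$

### 6.4 The case $R_2>0$ and $\mathcal U_l=\mathbb B$

Class (A) keeps the positive definiteness assumed in [6] and gives up the ball, while class (B) does the opposite. A standard discretization shows that one of the two must be given up for Theorem 5 to hold.

**Proposition 2.** *For instances with $R_1,R_2>0$ and $\mathcal U_l=\mathbb B$, an algorithm computes the values of $(\mathrm O)_\sigma$ and $(\mathrm P)_\sigma$ to any prescribed accuracy.*

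*Proof.* The reply is now defined and continuous for all $\theta\in[0,1]$. So, for every $\sigma$, the inner problem is a minimum or a maximum over this interval.

Let $\Pi_n$ be averaging over $n$ equal subintervals of $[0,\pi]$. For $u=(u_l,\mathbf{u_f})$, let $x_n$ be the state produced by $\Pi_nu$. In all three costs, replace the running state $x$ by $\Pi_nx_n$, and the final state by $x_n(\pi)$.

In the variation of constants formula, the kernel is Lipschitz in the integration variable apart from one jump. Hence

$$\|x-\Pi_nx_n\|+|x(\pi)-x_n(\pi)|\le C(1+\|u\|)n^{-1/2}.$$

Here and below, $C$ can be computed from the data. In both models the scalarized cost is strongly convex in $\mathbf{u_f}$, with a computable modulus independent of $\theta$ and $n$. The two gradients differ by at most $C(1+\|u\|)n^{-1/2}$. Thus the replies are bounded and differ by at most $Cn^{-1/2}$, uniformly for $(\theta,u_l)\in[0,1]\times\mathbb B$. The same bound follows for the leader's costs and for the two values.

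In the modified model the reply is a step function which depends on $u_l$ only through $\Pi_nu_l$. By Jensen's inequality, replacing $u_l$ with $\Pi_nu_l\in\mathbb B$ does not increase the leader's cost, for any $\theta$. The modified values are therefore a min-min and a min-max of an explicit function, with a computable Lipschitz constant, on the product of a finite dimensional ball and $[0,1]$. A finite grid approximates them. $\square$

**Remark 4.** A single follower with a positive definite control weight corresponds to $J_1=J_2$, which is covered by Proposition 2 when $\mathcal U_l=\mathbb B$. So two is the least number of followers for which the value can fail to be computable with a bounded leader and $R_1>0$.

**Remark 5.** The dimensions in our constructions are large, and we have not tried to reduce them. Two questions remain open. The first is whether the pessimistic value can be approximated when $R_2$ is singular; Theorem 4 concerns only exact optimality. The second is whether the results hold on the horizon $[0,1]$ with algebraic data. Our coding uses $\pi$, and rescaling time moves this number into the matrices.
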